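# Optimal Signed Neuron Splittings from a Single Variance Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Growing a neural network by splitting neurons requires knowing which split lowers the loss fastest. Wu, Ye, Lei, Lee and Liu [1] studied this question for copies with signed weights. Their main result gives the optimal split into two, three, or arbitrarily many copies. We give a short, self-contained derivation. The bound for arbitrarily many copies takes one line, and the binary and triplet bounds follow together by centering the positive and negative copies at their own means. No optimality conditions or auxiliary optimization problems are needed.

The binary and quartet theorems are recovered in full. The triplet theorem is false as printed, and our argument yields the correct formula for all parameters. We also reprove the convergence guarantee, with $O((n/d)^{3/2}\eta^{-1})$ neurons in place of $O((n/d)^{3/2}\eta^{-3/2})$.

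## 1 Introduction

Splitting steepest descent [2] enlarges a network by replacing a neuron with a weighted combination of nearby copies. To second order, the change in loss is governed by a symmetric *splitting matrix*. Positive weights can exploit only its negative eigenvalues. Wu et al. [1] allowed weights of both signs, stated the optimal binary, triplet and quartet splittings, and showed that four copies always suffice. We regard this classification as their main theorem.

Their derivation treats the three cases separately. For two and three copies, a KKT argument is used to conclude that every optimal displacement is an eigenvector. Each case is then reduced to a smaller problem, and four further lemmas solve the resulting minimizations and maximizations.

This work replaces those five lemmas and two reductions with one identity. The gain of a split is the sum of a term for the means, a variance term for the positive copies, and a variance term for the negative copies. *A group with only one copy has no variance.* The limit on the number of copies enters the proof only through this fact. For four or more copies the proof in [1] was already short, and we condense it to one use of Hölder's inequality.

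The identity also reveals a triplet splitting that is missing from [1] and can beat both triplet schemes given there. The printed triplet theorem therefore cannot be proved as it stands. We prove the corrected statement and determine exactly when the printed one holds.

## 2 Background: Signed Splitting Steepest Descent

Consider a neuron $\sigma(\theta,x)$ with $\theta\in\mathbb R^d$ and loss $\mathbb E[\Phi(\sigma(\theta,x))]$. A split replaces it by $\sum_{i=1}^m w_i\sigma(\theta+\epsilon\delta_i,x)$. Given $c\ge1$, call the scheme $(\boldsymbol w,\boldsymbol\delta)$ *feasible* if

$$
\sum_i w_i=1,\qquad \sum_i|w_i|\le c,\qquad \sum_i w_i\delta_i=0,\qquad \|\delta_i\|\le1\ \text{ for all } i. \tag{1}
$$

The loss then decreases by $\epsilon^2g/2+O(\epsilon^3)$, where the *gain* is

$$
g=-\sum_i w_iQ(\delta_i),\qquad Q(\delta)=\delta^\top S\delta,\qquad S=\mathbb E[\Phi'(\sigma(\theta,x))\nabla^2_{\theta\theta}\sigma(\theta,x)].
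$$

The problem in [1] is to find $G_m^{-c}$, the minimum of $-g$ over feasible schemes with $m$ copies. In what follows, $S$ may be any real symmetric matrix.

### 2.1 Main Results: Optimal Signed Splittings

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $S$, with unit eigenvectors $v_{\min},v_{\max}$. Put

$$
a=\max(-\lambda_{\min},0),\quad b=\max(\lambda_{\max},0),\quad p=\frac{c+1}2,\quad q=\frac{c-1}2,\quad \kappa=\frac qp .
$$

The upper bounds on the gain use only one property of $S$:

$$
-a\|x\|^2\le Q(x)\le b\|x\|^2. \tag{2}
$$

To describe the schemes, let $u=\mathbf 1_{[a>0]}v_{\min}$, $v=\mathbf 1_{[b>0]}v_{\max}$ and $s=\sqrt{1-\kappa^2}$.

| Scheme | Weights $\boldsymbol w$ | Displacements $\boldsymbol\delta$ | Gain $g$ |
|---|---|---|---|
| Positive binary | $(\frac12,\frac12)$ | $(u,-u)$ | $a$ |
| Negative binary | $(-q,p)$ | $(v,\kappa v)$ | $\kappa b$ |
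| Positive triplet | $(\frac p2,\frac p2,-q)$ | $(u,-u,0)$ | $pa$ |
| Negative triplet | $(-\frac q2,-\frac q2,p)$ | $(v,-v,0)$ | $qb$ |
| Mixed triplet | $(\frac p2,\frac p2,-q)$ | $(\kappa v+su,\ \kappa v-su,\ v)$ | $a+\kappa(a+b)$ |
| Quartet | $(\frac p2,\frac p2,-\frac q2,-\frac q2)$ | $(u,-u,v,-v)$ | $pa+qb$ |

*Table 1. Splitting schemes. All except the mixed triplet come from [1, 2].*

The next three theorems hold for every $c\ge1$ and are proved in Appendix A. Whenever the optimal value is zero, it is also attained by not splitting.

**Theorem 1 (Binary Splittings).** *We have*

$$
G_2^{-c}=-\max(a,\kappa b)=\min\Big(\lambda_{\min},\ -\frac{c-1}{c+1}\lambda_{\max},\ 0\Big),
$$

*and the better binary scheme in Table 1 is optimal.*

**Theorem 2 (Triplet Splittings, corrected).** *We have*

$$
G_3^{-c}=-\max\big(pa,\ qb,\ a+\kappa(a+b)\big),
$$

*and the best triplet scheme in Table 1 is optimal. The value $-\max(pa,qb)$ stated in [1] is incorrect exactly when*

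$$
c>1\quad\text{and}\quad qa<b<ca/q^2. \tag{3}
$$

Condition (3) requires $S$ to be indefinite. It also requires $q^3<c$, which is equivalent to $c<2+\sqrt5$. In particular, the printed theorem holds for all semidefinite $S$, and for all $S$ when $c\ge2+\sqrt5$.

**Theorem 3 (Quartet Splitting and Optimality).** *For every $m\ge4$,*

$$
G_m^{-c}=-(pa+qb)=\frac{c+1}2\min(\lambda_{\min},0)-\frac{c-1}2\max(\lambda_{\max},0),
$$

*and the quartet scheme, padded with zero weights, is optimal.*

**Remark.** The spectral radius of $S$ is $\rho(S)=\max(a,b)$. Table 1 therefore gives

$$
G_m^{-c}\le-\kappa_m\rho(S),\qquad \kappa_2=\kappa,\quad \kappa_m=q\ \ (m\ge3). \tag{4}
$$

The schemes of [1] already achieve this bound, so it is unaffected by the correction.

**Convergence Guarantee.** Wu et al. use (4) to bound the number of splittings needed to fit $n$ data points to loss $\eta$. Appendix B proves their formal convergence results with a smaller iteration count.

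## 3 A Toy Example

Take $c=3$ and $S=\operatorname{diag}(-1,2)$. The formula in [1] gives $G_3^{-3}=-2$. However, the scheme

$$
\boldsymbol w=(1,1,-1),\qquad \delta_{1,2}=\Big(\pm\frac{\sqrt3}2,\ \frac12\Big),\qquad \delta_3=(0,1)
$$

satisfies (1), and

$$
\sum_iw_iQ(\delta_i)=-\frac14-\frac14-2=-\frac52 .
$$

This scheme is optimal by Theorem 2, although $\delta_1$ and $\delta_2$ are not eigenvectors. It therefore also refutes the eigenvector lemma in the appendix of [1]. The proof of that lemma rewrites $\sum_iw_i\delta_i=0$ as the vanishing of a norm. The rewritten constraint is degenerate, and the vector multiplier of the original constraint is lost.

The correction also matters at $c=1.3$, the value used for CIFAR-100 in [1], where (3) reads $0.15<b/a<57.7\ldots$. The main deep learning experiments there use binary splittings and are unaffected.

## 4 Related Works

The splitting descent framework and its solution for positive weights are due to Liu, Wu and Wang [2]. The signed problem, Theorems 1 and 3, and the convergence analysis are due to Wu et al. [1]. We know of no other derivation of the signed classification, and of no earlier correction of its triplet case.

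Splitting with weights of either sign appeared earlier in the study of loss landscapes by Fukumizu and Amari [3]; see also [4]. Recently, Ding, Li and Sun [5] classified the resulting stationary points using the signs of the weights and the definiteness of the same matrix. These results decide whether a split point is a local minimum or a saddle. Our question is the size of the best descent under (1).

The tools we use are classical. One is the decomposition of a second moment into mean and variance. Another is its consequence that a distribution on the unit ball with mean $z$ has variance at most $1-\|z\|^2$. In one dimension this is the Bhatia–Davis inequality [6]; for the ball, see [7, Example 1.5(a)]. Our contribution is to apply these facts to the two sign groups separately.

## 5 Conclusion

Centering each sign group at its mean gives the optimal binary and triplet splittings in a single calculation, and Hölder's inequality settles all larger splittings. The calculation also shows that three copies can already exploit both extreme eigenvectors. We have not tested whether the mixed triplet improves training in practice.

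## References

[1] L. Wu, M. Ye, Q. Lei, J. D. Lee and Q. Liu. Steepest descent neural architecture optimization: Escaping local optimum with signed neural splitting. arXiv:2003.10392, 2020.

[2] Q. Liu, L. Wu and D. Wang. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.

[3] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[4] K. Fukumizu, S. Yamaguchi, Y. Mototake and M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. *NeurIPS*, 2019.

[5] T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

[6] R. Bhatia and C. Davis. A better bound on the variance. *Amer. Math. Monthly* 107:353–357, 2000.

[7] T. Lim and R. J. McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851, 2020.

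## Appendix A Derivation of the Optimal Splitting Schemes

We first check Table 1. We have $Q(u)=-a$ and $Q(v)=b$. Also $u^\top v=u^\top Sv=0$, because either one vector is zero or they belong to distinct eigenvalues. Feasibility and the listed gains follow by substitution, using $p\kappa=q$ and $p(1-\kappa)=1$. For instance, the mixed triplet has $\|\kappa v\pm su\|^2\le\kappa^2+s^2=1$ and gain

$$
ps^2a+(q-p\kappa^2)b=(1+\kappa)a+\kappa b .
$$

It remains to show that no feasible scheme does better.

### A.1 Binary and Triplet Splittings ($m=2,3$)

Fix a feasible scheme. Let $P$ and $-N$ be the sums of its positive and negative weights. From $P-N=1$ and $P+N\le c$ we get

$$
P\le p,\qquad N\le q,\qquad r:=N/P=1-1/P\le\kappa .
$$

Let $z$ be the $|w_i|$-weighted mean of the displacements with negative weight, with $z=0$ if there are none. Put $t=\|z\|^2\in[0,1]$. Since $\sum_iw_i\delta_i=0$, the displacements with positive weight have mean $rz$. Expand $Q$ about the mean of each group. The cross terms vanish and $N-Pr^2=r$, so

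$$
g=rQ(z)\ +\ \underbrace{\sum_{w_i>0}-w_i\,Q(\delta_i-rz)}_{g_+}\ +\ \underbrace{\sum_{w_i<0}|w_i|\,Q(\delta_i-z)}_{g_-}. \tag{5}
$$

A group of total absolute weight $W$ and mean $\mu$ satisfies

$$
\sum|w_i|\,\|\delta_i-\mu\|^2=\sum|w_i|\,\|\delta_i\|^2-W\|\mu\|^2\le W(1-\|\mu\|^2).
$$

By (2) and $P(1-r^2)=1+r$, the three terms of (5) therefore obey

$$
\begin{aligned}
rQ(z)&\le t\kappa b,\\
g_+&\le aP(1-r^2t)\le(1-t)\,pa+t\,(1+\kappa)a,\\
g_-&\le bN(1-t)\le(1-t)\,qb .
\end{aligned}
$$

Moreover, each of $g_+$ and $g_-$ is zero if its group has at most one member.

**Proof of Theorem 1.** If neither weight is negative, (2) gives $g\le a$. Otherwise each group has one member, so $g=rQ(z)\le\kappa b$. ∎

**Proof of Theorem 2.** With three copies, some group has at most one member. If it is the positive group, then

$$
g\le t\kappa b+(1-t)qb\le qb .
$$

If it is the negative group, then

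$$
g\le(1-t)\,pa+tM\le\max(pa,M),\qquad M:=a+\kappa(a+b).
$$

This proves the formula. Finally, $p(M-pa)=q(b-qa)$ and $p(M-qb)=ca-q^2b$. Hence $M>\max(pa,qb)$ exactly when (3) holds. ∎

### A.2 Quartet Splitting ($m\ge4$)

**Proof of Theorem 3.** Each $Q(\delta_i)$ lies in $[-a,b]$, so it is within $\frac{a+b}2$ of the midpoint $\frac{b-a}2$. Thus, for any $m$,

$$
g=\frac{a-b}2+\sum_iw_i\Big(\frac{b-a}2-Q(\delta_i)\Big)\le\frac{a-b}2+c\,\frac{a+b}2=pa+qb.\qquad∎
$$

## Appendix B Convergence Analysis

Consider $f(x)=\sum_j\omega_j\sigma(\theta_j^\top x)$ and data $(x_\ell,y_\ell)_{\ell=1}^n$ with $x_\ell\in\mathbb R^d$. Write $e_\ell=f(x_\ell)-y_\ell$ and $L=\frac1{2n}\sum_\ell e_\ell^2$. Splitting neuron $j$ creates copies with output weights $\omega_jw_i$ and parameters $\theta_j+\epsilon\delta_i$. Its splitting matrix is

$$
S_j=\frac{\omega_j}n\sum_\ell e_\ell\,\sigma''(\theta_j^\top x_\ell)\,x_\ell x_\ell^\top .
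$$

Let $\mathbf X\in\mathbb R^{d^2\times n}$ have columns $\operatorname{Vec}(x_\ell x_\ell^\top)$. We keep the hypotheses of [1].

**Assumption 4.** Fix $\eta>0$, $c>1$ and $m\in\{2,3,4\}$.

1. We have $\lambda_{\mathbf X}:=\lambda_{\min}(\mathbf X^\top\mathbf X/d^2)>0$, and $|\sigma''(\theta_j^\top x_\ell)|\ge h>0$ throughout the run. Set $\alpha=n/(dh^2\lambda_{\mathbf X})$ and $\rho_0=\sqrt{\eta/\alpha}$.
2. Along each splitting path $\tau\mapsto(\theta_j+\tau\delta_i)_i$, $0\le\tau\le\epsilon$, the third derivative of the loss is at most $6C$ in absolute value. This is the sense in which [1] uses its third-derivative bound. The step size satisfies $0<\epsilon\le\kappa_m\rho_0/(4C)$.
3. Each iteration splits one neuron with $|\omega_j|\ge1$ and $\rho(S_j)\ge\rho_0$, using the best $m$-copy scheme in Table 1. The mixed triplet may be included or omitted. The run stops when $L\le\eta$ or no such neuron exists.
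4. Parametric updates between splittings keep the output weights fixed and do not increase $L$.

**Theorem 5.** *Under Assumption 4, let $L_0$ be the initial loss and put*

$$
T=\left\lceil\frac{4\sqrt{2\alpha}\,(\sqrt{L_0}-\sqrt\eta)_+}{\kappa_m\epsilon^2}\right\rceil .
$$

*Suppose that either*

- *(i) $m\in\{3,4\}$, $c\ge3$, and some initial neuron has $|\omega_j|\ge1$; or*
- *(ii) at least $T$ initial neurons have $|\omega_j|\ge1$.*

*Then $L\le\eta$ after at most $T$ splittings, which add at most $(m-1)T$ neurons.*

**Proof.** A neuron with $|\omega_j|\ge1$ is available at each of the first $T$ steps. In case (i), every scheme has a weight of at least $p/2\ge1$. In case (ii), each step uses up at most one such neuron. For any such neuron,

$$
d\,\rho(S_j)^2\ge\|S_j\|_F^2=\frac{\omega_j^2}{n^2}\Big\|\mathbf X\big(e_\ell\,\sigma''(\theta_j^\top x_\ell)\big)_{\ell}\Big\|^2\ge\frac{2dL}{\alpha}. \tag{6}
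$$

While $L>\eta$, we thus have $\rho(S_j)\ge\sqrt{2L/\alpha}\ge\rho_0$, so the run does not stop early.

At $\tau=0$ on the splitting path, (1) shows that the network output is unchanged and has zero derivative. The loss therefore has first derivative $0$ and second derivative $\sum_iw_i\delta_i^\top S_j\delta_i$, which is at most $-\kappa_m\rho(S_j)$ by Table 1. By Taylor's theorem and the bound on $\epsilon$, the new loss $L'$ satisfies

$$
L-L'\ge\frac{\epsilon^2}2\kappa_m\rho(S_j)-C\epsilon^3\ge\frac{\epsilon^2}4\kappa_m\rho(S_j)\ge\frac{\kappa_m\epsilon^2}4\sqrt{\frac{2L}\alpha}.
$$

Dividing by $\sqrt L+\sqrt{L'}\le2\sqrt L$ shows that each splitting lowers $\sqrt L$ by at least $\kappa_m\epsilon^2/(4\sqrt{2\alpha})$. Hence $T$ steps suffice. ∎

**Remark.** The proofs in [1] give the iteration count

$$
\left\lceil\frac{4\sqrt\alpha\,(L_0-\eta)_+}{\kappa_m\epsilon^2\sqrt\eta}\right\rceil .
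$$

Their binary statement prints $h^2\lambda_{\mathbf X}^2$ where its proof yields $h\sqrt{\lambda_{\mathbf X}}$; we compare with the proved value. This count is at least $T$, because $(L_0-\eta)_+\ge2\sqrt\eta\,(\sqrt{L_0}-\sqrt\eta)_+$. So case (i) implies their triplet and quartet guarantee, and case (ii) implies their binary guarantee.

With the largest permitted step size, and with $C,h,\lambda_{\mathbf X},c,L_0$ treated as constants as in [1], we obtain $T=O((n/d)^{3/2}\eta^{-1})$. The weight argument, estimate (6) and the Taylor step are those of [1]. The improvement comes only from tracking $\sqrt L$ instead of $L$, a standard device in Łojasiewicz-type convergence arguments.
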